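\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LCPDL}{\ensuremath{\mathrm{LCPDL}_{+}}}
\newcommand{\ExpTime}{\textnormal{\textsc{ExpTime}}}
\newcommand{\lop}{\mathrm{loop}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\strA}{\mathfrak{A}}
\newcommand{\strU}{\mathfrak{U}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Init}{\mathrm{Init}}
\newcommand{\qin}{\mathit{in}}
\newcommand{\qout}{\mathit{out}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\key}{\mathrm{key}}

\title{Finite Satisfiability of PDL with Restricted Negated Loops:\\ An Elementary Proof}
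\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Propositional Dynamic Logic (PDL) with loops, the formula $\lop(\pi)$ says that the program $\pi$ can lead from the current world back to itself. It is not known whether finite satisfiability is decidable for this logic. Bednarczyk and Swoboda recently proved the problem \ExpTime-complete for the fragment \LCPDL. Its formulae are in negation normal form, may use converse and atomic tests, and negate loops only as $\neg\lop(e)$ for an action $e$ or as $\neg\lop(\pi^+)$ for a program $\pi$. Their proof uses cactus-like unravellings, two-way parity tree automata, context-free pumping and a folding procedure.

We give a short, elementary proof of the same theorem. In a finite model, $\neg\lop(\pi^+)$ can be certified by one inequality between two ranks stored at the same world. This turns a formula into a system of order constraints, whose finite solvability we decide by type elimination. The upper bound needs no tree models, games or automata on infinite objects. It also shows that finitely satisfiable \LCPDL-formulae have models of at most doubly exponential size.
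\end{abstract}

\section{Introduction}

\noindent\textbf{PDL and loops.}
The modalities of PDL are indexed by programs, that is, by regular expressions over actions and tests. The logic has the finite model property and an \ExpTime-complete satisfiability problem~\cite{FL79,Pratt79}. Danecki~\cite{Danecki84} showed that satisfiability stays in \ExpTime{} in the presence of formulae $\lop(\pi)$, which hold at the worlds that $\pi$ relates to themselves.

\medskip\noindent\textbf{Finite-model reasoning.}
Loops destroy the finite model property. For instance, $[e^*](\langle e\rangle\top\land\neg\lop(e^+))$ demands an endless $e$-path that never revisits a world. Finite satisfiability is therefore a separate problem, and for the full logic it is open. After a preliminary study~\cite{BS26a}, Bednarczyk and Swoboda~\cite{BS26} solved it for \LCPDL. This fragment consists of the formulae in negation normal form, with converse and atomic tests, in which positive loops are arbitrary and negated loops have the form $\neg\lop(e)$ or $\neg\lop(\pi^+)$.

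\medskip\noindent\textbf{Related work.}
The proof in~\cite{BS26} is the only one that we know of. Ours borrows ideas, but no theorems, from three other lines of work.
\begin{itemize}
\item \emph{Bounded annotations.} Boja\'nczyk~\cite{Bojanczyk02} certifies that a formula of the two-way $\mu$-calculus has a finite model by a bounded numerical annotation of an infinite one. The traces of~\cite{BS26} follow this idea, and so do our grades. Replacing an infinitary condition by explicitly bounded counters is also the method of Kupferman and Vardi~\cite{KV05}.
\item \emph{Order constraints.} Abstracting tuples of numbers to their order types, and controlling chains of strict inequalities, is standard for logics and automata over the integers~\cite{DD07,LOS20,DQ23}. Our order systems are essentially the tree constraint automata of Demri and Quaas~\cite{DQ23} without an acceptance condition, and we claim no novelty for the decidability of their finite solvability. The spacing argument of Section~\ref{sec:soundness} adapts the midpoint insertion of Exibard, Filiot and Khalimov~\cite{EFK21}.
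\item \emph{Memory in infinite games.} The lists of Section~\ref{sec:heirs} are sorted by age, as in appearance records~\cite{GH82} and in determinisation constructions~\cite{Safra88,Piterman06}. The choice of lexicographically least representatives comes from signature proofs of positional determinacy~\cite{EJ91}.
\end{itemize}

\noindent\textbf{Our motivation.}
The argument of~\cite{BS26} is long. It unravels models into cacti, encodes cacti as trees, and recognises the encodings by two-way alternating parity automata. It then obtains a regular tree from Rabin's basis theorem, bounds its traces by applying Ogden's lemma to a grammar of walks, and folds the cactus one edge at a time. We show that all of these steps can be avoided.

\medskip\noindent\textbf{Our results.}
We reprove the main theorem of~\cite{BS26} at full strength.

\begin{theorem*}[Main result]
Deciding whether a given \LCPDL-formula has a finite model is \ExpTime-complete.
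\end{theorem*}

The starting point is the product of a finite model with an automaton for $\pi^+$. Rank each vertex of this graph by the number of vertices that reach it. Ranks never decrease along arcs, and a world satisfies $\neg\lop(\pi^+)$ exactly when the final state has a smaller rank there than the initial state. Hence we may add \emph{any} edges that respect the ranks without creating a forbidden $\pi^+$-cycle. The shape of the model no longer matters, and what remains is a question about finite sets of tuples of numbers. Section~\ref{sec:systems} gives this reduction and a type elimination algorithm in the style of Pratt~\cite{Pratt79}. Sections~\ref{sec:heirs} and~\ref{sec:soundness} prove the algorithm correct. We import only the translation of regular expressions into finite automata and, for the lower bound, the classical results on plain PDL.

\section{Preliminaries}

\noindent\textbf{PDL.}
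Let $P$ range over atomic propositions and $e$ over actions. The programs and formulae of \LCPDL{} are
\begin{align*}
\pi,\rho &::= e \mid \bar e \mid \pi\circ\rho \mid \pi\cup\rho \mid \pi^* \mid P? \mid \top?,\\
\varphi,\psi &::= P \mid \neg P \mid \varphi\lor\psi \mid \varphi\land\psi \mid \langle\pi\rangle\varphi \mid [\pi]\varphi \mid \lop(\pi) \mid \neg\lop(e) \mid \neg\lop(\pi^+).
\end{align*}
A structure $\strA$ has a set $A$ of worlds, sets $P^\strA\subseteq A$ and relations $e^\strA\subseteq A\times A$. Each program $\pi$ denotes a relation $\sem{\pi}$ on $A$. The programs $e$ and $\bar e$ denote $e^\strA$ and its converse, and the tests $P?$ and $\top?$ denote the identity on $P^\strA$ and on $A$. The operators $\circ$, $\cup$, ${}^*$ and ${}^+$ are composition, union, reflexive-transitive closure and transitive closure. A world $u$ satisfies $\langle\pi\rangle\psi$ (respectively $[\pi]\psi$) if some (respectively every) $v$ with $(u,v)\in\sem{\pi}$ satisfies $\psi$. It satisfies $\lop(\pi)$ if $(u,u)\in\sem{\pi}$. A formula is \emph{finitely satisfiable} if it holds at some world of a finite structure.

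\medskip\noindent\textbf{Proviso.}
From now on $\varphi$ is a fixed \LCPDL-formula. We assume that it contains a modality, replacing it by $\langle\top?\rangle\varphi$ if necessary. The set $\Sub$ consists of its subformulae and of all atomic propositions occurring in it, including those in tests. Negated loops count as indivisible formulae.

\medskip\noindent\textbf{Configurations and NFAs.}
For each $\chi\in\Sub$ of the form $\langle\pi\rangle\psi$, $[\pi]\psi$, $\lop(\pi)$ or $\neg\lop(\pi^+)$, take Thompson's NFA~\cite{Thompson68} for the regular expression $\pi$, writing its $\varepsilon$-moves as $\top?$. It has size linear in $|\pi|$, one initial state $\qin_\chi$ and one final state $\qout_\chi$. If $\chi=\neg\lop(\pi^+)$, add the \emph{restart} transition $(\qout_\chi,\top?,\qin_\chi)$, which makes it an NFA for $\pi^+$. Let $Q$ and $\Delta$ be the states and transitions of the disjoint union of these automata. Then $0<|Q|=O(|\varphi|)$.

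A \emph{configuration} of $\strA$ is a pair in $A\times Q$. There is an \emph{arc} $(u,p)\to(v,q)$ if some $(p,\sigma,q)\in\Delta$ has $(u,v)\in\sem{\sigma}$. By construction,
\begin{equation}\label{eq:nfa}
(u,\qin_\chi)\to^*(v,\qout_\chi)\quad\text{if and only if}\quad(u,v)\in\sem{\pi},
\end{equation}
with $\pi^+$ in place of $\pi$ when $\chi=\neg\lop(\pi^+)$.

\section{Order Systems: Describing Finite Models by Inequalities}\label{sec:systems}

Fix a finite set $T$ of \emph{labels} and an integer $k\geq1$. A \emph{record} is a tuple $(t,x_1,\dots,x_k)$ with $t\in T$ and real \emph{coordinates} $x_i\in(0,1)$. A \emph{rescaling} is an increasing bijection of $[0,1]$. Rescalings act on records by moving the coordinates and keeping the label. They act likewise on objects built from records and subintervals of $[0,1]$. An \emph{orbit} is an orbit of this action, and a set is \emph{invariant} if it is a union of orbits. Two records, or two pairs of records, lie in the same orbit exactly when their labels agree and their coordinates compare in the same way (interpolate linearly). In particular, there are at most $|T|k^k$ orbits of records.

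\begin{definition}[Order system]
An \emph{order system} consists of $T$, $k$, an invariant set $\Init$ of records, and invariant binary relations $R_1,\dots,R_m$ on records. A \emph{solution} is a set $C$ of records that meets $\Init$ and in which every $c\in C$ has, for every $j$, an $R_j$-successor in $C$.
\end{definition}

For example, the system with $k=1$, all records initial, and the single relation ``the coordinate decreases'' has a solution but no finite one.

\medskip\noindent\textbf{Profiles.}
We describe a world by a triple $a=(t_a,r_a,\nu_a)$, consisting of a set $t_a\subseteq\Sub\cup Q$, \emph{ranks} $r_a\colon Q\to(0,1)$ and a \emph{name} $\nu_a\in(0,1)$. The states in $t_a$ will enforce boxes, the ranks will enforce $\neg\lop(\pi^+)$, and the name keeps distinct worlds apart for the sake of $\neg\lop(e)$. For triples $a,b$ and states $p,q$ define the preorder
\[
(a,p)\sqsubseteq(b,q)\quad\text{if}\quad r_a(p)\leq r_b(q)\ \text{ and }\ (p\in t_a\text{ implies }q\in t_b).
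\]

\begin{definition}[Profile]
A triple $a$ is a \emph{profile} if it satisfies the following conditions.
\begin{description}
\item[(Bool)] The set $t_a$ contains no pair $P,\neg P$. It contains both conjuncts of each of its conjunctions and some disjunct of each of its disjunctions.
\item[(Box)] For $\chi=[\pi]\psi$ in $\Sub$: if $\chi\in t_a$ then $\qin_\chi\in t_a$, and if $\qout_\chi\in t_a$ then $\psi\in t_a$.
\item[(Rank)] If $\chi=\neg\lop(\pi^+)$ is in $t_a$, then $r_a(\qout_\chi)<r_a(\qin_\chi)$.
\item[(Test)] If $(p,\top?,q)\in\Delta$, or $(p,P?,q)\in\Delta$ with $P\in t_a$, then $(a,p)\sqsubseteq(a,q)$.
\end{description}
The structure $\strU$ has all profiles as its worlds. We put $a\in P^\strU$ when $P\in t_a$, and $(a,b)\in e^\strU$ when both of the following hold.
\begin{description}
\item[(Edge)] $(a,p)\sqsubseteq(b,q)$ for all $(p,e,q)\in\Delta$, and $(b,p)\sqsubseteq(a,q)$ for all $(p,\bar e,q)\in\Delta$.
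\item[(Self)] If $a=b$, then $\neg\lop(e)\notin t_a$.
\end{description}
\end{definition}

By (Test) and (Edge), in $\strU$ and in each of its substructures,
\begin{equation}\label{eq:mono}
(a,p)\to^*(b,q)\quad\text{implies}\quad(a,p)\sqsubseteq(b,q).
\end{equation}

\noindent\textbf{The system of $\varphi$.}
Diamonds and positive loops need witnessing paths, which we build one step at a time. A record of the system $S_\varphi$ is a tuple $(a,q,b,x)$ with triples $a,b$, a state $q$ and $x\in(0,1)$. It stands for the task of walking from $(a,q)$ to a final state at $b$, with $x$ serving as a countdown. Its label is $(t_a,q,t_b)$, and it has $k=2|Q|+3$ coordinates. It belongs to $\Init$ if $\varphi\in t_a$.

There is one relation $R_{\mathrm{step}}$, and one relation $R_\chi$ for each diamond or positive loop $\chi\in\Sub$. Each relates $(a,q,b,x)$ to $(a',q',b',x')$ when $a,b,a',b'$ are profiles and the corresponding condition below holds.
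\begin{itemize}
\item $R_{\mathrm{step}}$: either $a=b$ and $q$ is final, or $(a,q)\to(a',q')$ in $\strU$, $b'=b$ and $x'<x$.
\item $R_\chi$ for $\chi=\langle\pi\rangle\psi$: if $\chi\in t_a$, then $a'=a$, $q'=\qin_\chi$ and $\psi\in t_{b'}$.
\item $R_\chi$ for $\chi=\lop(\pi)$: if $\chi\in t_a$, then $a'=b'=a$ and $q'=\qin_\chi$.
\end{itemize}
These conditions only inspect labels and compare coordinates. They are thus invariant, and they can be tested in time polynomial in $|\varphi|$.

\begin{lemma}\label{lem:reduction}
The formula $\varphi$ is finitely satisfiable if and only if $S_\varphi$ has a finite solution.
\end{lemma}
\begin{proof}
($\Leftarrow$) Let $C$ be a finite solution. Its members have $R_{\mathrm{step}}$-successors, so their first components are profiles. Let $\strA$ be the finite substructure of $\strU$ induced by these first components. Start from any $(a,q,b,x)\in C$ and follow $R_{\mathrm{step}}$ inside $C$. The countdown cannot decrease forever, so the first alternative of $R_{\mathrm{step}}$ eventually applies. Hence $b\in A$ and $(a,q)\to^*(b,f)$ in $\strA$ for a final state $f$. If $q=\qin_\chi$ then $f=\qout_\chi$, as the automata are disjoint.

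We show by induction on $\chi\in\Sub$ that every $a\in A$ with $\chi\in t_a$ satisfies $\chi$ in $\strA$. This suffices, since $C$ meets $\Init$.
\begin{itemize}
\item The cases $P$, $\neg P$, $\land$ and $\lor$ follow from (Bool) and the definition of $P^\strU$. The case $\neg\lop(e)$ follows from (Self).
\item Let $\chi$ be $\langle\pi\rangle\psi$ or $\lop(\pi)$. Then $R_\chi$ provides a record $(a,\qin_\chi,b,x)\in C$ with $\psi\in t_b$ or with $b=a$, respectively. By the previous paragraph and~\eqref{eq:nfa}, $(a,b)\in\sem{\pi}$.
\item Let $\chi=[\pi]\psi$ and $(a,b)\in\sem{\pi}$. By~\eqref{eq:nfa} and~\eqref{eq:mono}, $(a,\qin_\chi)\sqsubseteq(b,\qout_\chi)$. So (Box) gives $\psi\in t_b$.
\item Let $\chi=\neg\lop(\pi^+)$. If $(a,a)\in\sem{\pi^+}$, then~\eqref{eq:nfa} and~\eqref{eq:mono} give $r_a(\qin_\chi)\leq r_a(\qout_\chi)$, contradicting (Rank).
\end{itemize}

($\Rightarrow$) Let $\varphi$ hold at a world $w$ of a finite structure $\strA$, and put $N=|A\times Q|$. Assign to the worlds $u$ triples $\hat u$ with pairwise distinct names, as follows.
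\begin{itemize}
\item The set $t_{\hat u}$ consists of the members of $\Sub$ true at $u$, and of the states $q$ such that $(v,\qin_\chi)\to^*(u,q)$ for some world $v$ and some box $\chi\in\Sub$ true at $v$.
\item The rank $r_{\hat u}(q)$ is the number of configurations $(v,p)$ with $(v,p)\to^*(u,q)$, divided by $N+1$.
\end{itemize}
Condition (Bool) is clear, and (Box) follows from~\eqref{eq:nfa} and the disjointness of the automata. For (Rank), let $u$ satisfy $\chi=\neg\lop(\pi^+)$. By the restart transition, whatever reaches $(u,\qout_\chi)$ also reaches $(u,\qin_\chi)$. The configuration $(u,\qin_\chi)$ reaches itself but, by~\eqref{eq:nfa}, not $(u,\qout_\chi)$. Hence $r_{\hat u}(\qout_\chi)<r_{\hat u}(\qin_\chi)$.

Every arc $(u,p)\to(v,q)$ of $\strA$ gives $(\hat u,p)\sqsubseteq(\hat v,q)$. This yields (Test), and it yields (Edge) for $(\hat u,\hat v)$ whenever $(u,v)\in e^\strA$. Such a pair also satisfies (Self), because $\hat u=\hat v$ forces $u=v$. So each $\hat u$ is a profile, and $u\mapsto\hat u$ sends arcs of $\strA$ to arcs of $\strU$.

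Let $C$ consist of the records $(\hat u,q,\hat v,\frac{\ell+1}{N+1})$ such that $(u,q)\to^*(v,f)$ for a final state $f$, where $\ell<N$ is the length of a shortest such path. This finite set contains $(\hat w,f,\hat w,\frac1{N+1})\in\Init$ for any final $f$. A member of $C$ is its own $R_{\mathrm{step}}$-successor if $\ell=0$; otherwise the first arc of a shortest path provides one. It is its own $R_\chi$-successor if $\chi$ fails at $u$; otherwise~\eqref{eq:nfa} provides one.
\end{proof}

\noindent\textbf{Grades.}
Eliminating orbits of records would decide whether an order system has a solution. To detect \emph{finite} solutions, we add counters that limit how often an interval can shrink. The \emph{points} of a record are $0$, $1$ and its coordinates. Its \emph{intervals} are the sets $[x,y]$ for points $x<y$, not necessarily consecutive. We write $|I|$ for the length of an interval $I$. Put
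\[
n=\binom{k+2}{2},\qquad B=|T|\,k^k\cdot n!\cdot n,
\]
so that a record has at most $n$ intervals.

\begin{definition}[Graded solution]\label{def:graded}
A \emph{graded record} is a pair $(c,d)$, where $c$ is a record and $d$ assigns a \emph{grade} in $\{1,\dots,B\}$ to each interval of $c$. It is \emph{initial} if $c\in\Init$. A graded record $(c',d')$ is a \emph{$j$-successor} of $(c,d)$ if $R_j(c,c')$ holds and, for all intervals $I$ of $c$ and $I'$ of $c'$,
\[
I'=I\ \text{ implies }\ d'(I')\geq d(I),\qquad I'\subsetneq I\ \text{ implies }\ d'(I')>d(I).
\]
A \emph{graded solution} is a possibly infinite set $Z$ of graded records that has an initial member and in which every member has, for every $j$, a $j$-successor in $Z$.
\end{definition}

A rescaling moves each interval together with its grade, so the $j$-successor relations are invariant. The two directions of the next theorem are proved in Lemmas~\ref{lem:complete} and~\ref{lem:sound}.

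\begin{theorem}\label{thm:char}
An order system has a finite solution if and only if it has a graded solution.
\end{theorem}

This leads to the following procedure.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Type elimination for \LCPDL}
\begin{enumerate}
\item List all pairs of graded records of $S_\varphi$ with coordinates in $\{\frac1{2k+1},\dots,\frac{2k}{2k+1}\}$. Whenever the second member is a $j$-successor of the first, draw a $j$-edge from the orbit of the first to the orbit of the second.
\item Start with all orbits of graded records. Repeatedly delete any orbit that, for some $j$, has no $j$-edge to a remaining orbit.
\item Accept if and only if an orbit of initial graded records remains.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
Deciding whether a given \LCPDL-formula has a finite model is \ExpTime-complete.
\end{theorem}
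\begin{proof}
The list in Step~1 meets every orbit of pairs. By invariance, there is a $j$-edge from $O$ to $O'$ exactly when some, equivalently every, member of $O$ has a $j$-successor in $O'$. Hence no orbit meeting a graded solution is ever deleted, and upon acceptance the union of the remaining orbits is a graded solution. The procedure is therefore correct by Lemma~\ref{lem:reduction} and Theorem~\ref{thm:char}. Its running time is polynomial in $|\varphi|$ and $|T|(2k)^kB^n$. Since $|T|=2^{O(|\varphi|)}$ and $k=O(|\varphi|)$, we have $n=O(|\varphi|^2)$ and $B=2^{O(|\varphi|^2\log|\varphi|)}$. So the time is $2^{O(|\varphi|^4\log|\varphi|)}$.

For the lower bound, test-free PDL has the finite model property and an \ExpTime-hard satisfiability problem~\cite{FL79}. Its formulae, put in negation normal form, belong to \LCPDL.
\end{proof}

\section{Heirs: Keeping the Grades Small}\label{sec:heirs}

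Fix an order system with a finite solution $C$. If grades could be arbitrarily large, we would simply number the interval lengths occurring in $C$ from the longest to the shortest. To stay within $B$, we keep only boundedly many members of $C$ and let every record imitate one of them. We choose them with the help of a list of intervals, sorted by age.

\begin{definition}[Heirs and lists]
Let $c'$ be a record. If an interval $J$ contains some interval of $c'$, then it contains a greatest one, called the \emph{heir} of $J$ in $c'$.

A \emph{listed record} is a pair $g=(c,L)$, where $L=(J_1,\dots,J_h)$ enumerates the intervals of the record $c$ without repetition. We put $\len(g)=(|J_1|,\dots,|J_h|)$. The \emph{update} of $g$ by $c'$ is the listed record $(c',L')$ obtained as follows. Replace each entry of $L$ by its heir in $c'$, dropping entries that have none. Keep only the first occurrence of each interval. Finally, append the missing intervals of $c'$, ordered lexicographically by their endpoints.
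\end{definition}

Let $G_0$ be the finite set of all listed records $(c,L)$ with $c\in C$, and let $G$ be its closure under rescalings. In each orbit of $G$ choose a \emph{representative}: a member of $G_0$ whose vector $\len$ is lexicographically least among the members of $G_0$ in that orbit. Write $g^*$ for the representative of the orbit of $g$.

For each representative $g=(c,L)$ and each $j$, pick an $R_j$-successor $c'\in C$ of $c$, and let $g'\in G_0$ be the update of $g$ by $c'$. Declare $\alpha g\leadsto_j\alpha g'$ for every rescaling $\alpha$. The resulting relation $\leadsto_j$ is invariant, it implies $R_j$ on the underlying records, and every member of $G$ has a $\leadsto_j$-successor in $G$. Let $\leadsto$ be the union of these relations.

If $J$ is the $i$-th entry of the list of $g\in G$, define
\[
\key(g,J)=(i,\ \text{the first $i$ entries of }\len(g^*)).
\]
Keys are compared lexicographically. A key depends only on the orbit of $(g,J)$, so there are finitely many keys.

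\begin{lemma}\label{lem:key}
Let $g\leadsto g'$, and let $J$ be an interval of $g$ with heir $J'$ in $g'$. Then $\key(g',J')\leq\key(g,J)$, and the inequality is strict if $J'\neq J$.
\end{lemma}
\begin{proof}
By invariance we may assume that $g=g^*$ and that $g'\in G_0$ is an update of $g$. Let $J$ have position $i$ in $g$. Then $J'$ has position at most $i$ in $g'$, and if its position is smaller we are done. Otherwise the first $i$ entries of $g'$ are the heirs of the first $i$ entries of $g$, in the same order. So each of the first $i$ entries of $\len(g')$ is at most the corresponding entry of $\len(g)$, and the $i$-th is smaller if $J'\neq J$. As $g'\in G_0$, passing from $g'$ to its representative cannot increase this prefix lexicographically.
\end{proof}

Thus an interval shrinks only finitely often if we always pass to its heir. We need a bound for arbitrary subintervals. A \emph{chain} is a sequence $(g_0,I_0),(g_1,I_1),\dots$ in which $I_s$ is an interval of $g_s\in G$, and consecutive members satisfy $g_s\leadsto g_{s+1}$ and $I_s\supseteq I_{s+1}$.

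\begin{lemma}\label{lem:chain}
At most $B$ distinct intervals occur on any chain.
\end{lemma}
\begin{proof}
The pairs $(g,I)$ fall into at most $|T|k^k\cdot n!\cdot n=B$ orbits. It therefore suffices to show that two members of a chain that lie in the same orbit have the same interval. Consider the part of the chain between them, say $(g_0,I_0),\dots,(g_\ell,I_\ell)$, where $\ell\geq1$ and $(g_\ell,I_\ell)=(\alpha g_0,\alpha I_0)$ for a rescaling $\alpha$. Extend it to an infinite chain by putting $(g_{s+\ell},I_{s+\ell})=(\alpha g_s,\alpha I_s)$ for all $s$.

Let $J_0=I_0$, and let $J_{s+1}$ be the heir of $J_s$ in $g_{s+1}$. Inductively $J_s\supseteq I_s\supseteq I_{s+1}$, so this heir exists and contains $I_{s+1}$. By Lemma~\ref{lem:key}, $\key(g_s,J_s)$ is eventually constant. From then on $J_s$ is one and the same interval $J$, at one and the same position in the list of $g_s$. As $g_{s+\ell}=\alpha g_s$, it follows that $\alpha J=J$. For large $z$ we now have
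\[
\alpha^zI_0=I_{z\ell}\subseteq J=\alpha^zJ,
\]
and so $I_0\subseteq J$. Also $J\subseteq J_0=I_0$. Hence $I_0=J$, and $I_\ell=\alpha I_0=I_0$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
An order system with a finite solution has a graded solution.
\end{lemma}
\begin{proof}
For $g\in G$ and an interval $I$ of $g$, let $d_g(I)$ be the largest number of distinct intervals on a chain ending in $(g,I)$. By Lemma~\ref{lem:chain} it lies in $\{1,\dots,B\}$. Suppose that $g\leadsto_j g'$ and that $I'\subseteq I$ is an interval of $g'$. Every chain ending in $(g,I)$ extends by $(g',I')$, and it gains a new interval if $I'\neq I$. So $d_g$ and $d_{g'}$ satisfy the inequalities of Definition~\ref{def:graded}. Since $C$ meets $\Init$, the set $\{(c,d_g)\mid g=(c,L)\in G\}$ is a graded solution.
\end{proof}

\section{Soundness: Rounding Graded Solutions to Finite Ones}\label{sec:soundness}

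Fix an order system with a graded solution $Z$. Closing $Z$ under rescalings, we may assume that it is invariant. We use the grades to keep points far apart, and then round the points to a finite grid. Put $K=k+1$ and $\varepsilon=K^{-B-1}$.

\begin{definition}[Spaciousness]
A member $(c,d)$ of $Z$ is \emph{spacious} if $|I|\geq K^{-d(I)}$ for every interval $I$ of $c$.
\end{definition}

\begin{lemma}\label{lem:space}
For every $j$, every spacious $(c,d)$ has a spacious $j$-successor $(c',d')$ such that any two distinct numbers among the points of $c$ and $c'$ differ by at least $\varepsilon$.
\end{lemma}
\begin{proof}
Call an interval between consecutive points of $c$ a \emph{gap}. Take any $j$-successor $(c',d')\in Z$. The points of $c'$ cut each gap into at most $K$ \emph{cells}. After applying a rescaling that fixes the points of $c$, we may assume that the cells within each gap have equal length. Every gap has length at least $K^{-B}$, so every cell has length at least $\varepsilon$.

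It remains to check that $(c',d')$ is spacious. Let $I'$ be an interval of $c'$, and let $I$ be the least interval of $c$ containing it. This exists because $0$ and $1$ are points of $c$. If $I'=I$, then $|I'|\geq K^{-d(I)}\geq K^{-d'(I')}$. Otherwise $d'(I')\geq d(I)+1$. By minimality of $I$, the interval $I'$ meets the interior of every gap inside $I$. Its endpoints are endpoints of cells, so it contains a whole cell of each such gap. Summing over these gaps gives
\[
|I'|\geq|I|/K\geq K^{-d(I)-1}\geq K^{-d'(I')}.\qedhere
\]
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
An order system with a graded solution has a finite solution, all of whose coordinates are multiples of $\varepsilon$.
\end{lemma}
\begin{proof}
Let $\lfloor c\rfloor$ be the result of rounding each coordinate of $c$ down to a multiple of $\varepsilon$, and consider the finite set $C=\{\lfloor c\rfloor\mid(c,d)\text{ is spacious}\}$. Rounding fixes $0$ and $1$, and it is strictly increasing on any set of numbers that are pairwise at least $\varepsilon$ apart. So it agrees with a rescaling on the points of any spacious record, and on the points of any pair $c,c'$ given by Lemma~\ref{lem:space}. By invariance of $R_j$, every member of $C$ is thus a record with an $R_j$-successor in $C$.

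Finally, rescale an initial member $(c,d)$ of $Z$ so that its points are equally spaced. Its intervals then have length at least $1/K$, so it is spacious. Hence $\lfloor c\rfloor\in C\cap\Init$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:char} and~\ref{thm:main}. We also obtain a bound on model size.

\begin{corollary}
Every finitely satisfiable \LCPDL-formula $\varphi$ has a model with at most $2^{2^{O(|\varphi|^2\log|\varphi|)}}$ worlds.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:reduction}, \ref{lem:complete} and~\ref{lem:sound}, $S_\varphi$ has a solution whose coordinates are multiples of $\varepsilon$. The model built from it in Lemma~\ref{lem:reduction} consists of at most $2^{|\Sub|+|Q|}K^{(B+1)(|Q|+1)}$ profiles.
\end{proof}

\section{Conclusions}

Ranks reduce finite satisfiability of \LCPDL{} to the existence of a finite solution of an order system, and grades reduce the latter to type elimination. The restriction of non-atomic negated loops to programs $\pi^+$ is used once, in the proof of Lemma~\ref{lem:reduction}: the restart transition turns the absence of a cycle into a strict inequality between ranks. For an arbitrary negated loop such ranks need not exist, so our argument leaves finite satisfiability of the full logic open.

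\end{document}
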